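# Analogy without Interference

Claude

*Autonomous unpublished manuscript*

In Huttegger's analogical extension of Carnap's inductive logic, the news that a trial of one type has been performed can change the predictions for another type even when its result is withheld. This paper asks which inductive methods keep his modified sufficientness postulate but lack this feature. I give a complete answer for regular methods with finitely many types, finitely many but at least three outcomes, and no bound on sample size, provided each type is relevant to itself. Up to a weighted pooling of types, they are exactly the methods given by certain directed, signed networks, in which each type draws its Carnapian prior weights from the current predictions for its neighbours. For unpooled types, Reichenbach's axiom follows. So does a limitation: if such a method is continuous on a compact metric space of types and pools none of them, the space has dimension at most one. This holds whether or not the analogies are symmetric or positive.

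&nbsp;

A prediction should respond to what experiments show. Whether it should respond to the bare fact that they were carried out is a separate matter. In the inductive logic of Johnson (1932) and Carnap (1952) it does not: a die rolled out of sight leaves the odds on the next roll where they were. The same is true of de Finetti's (1938) model of analogy, in which several types of experiment have unknown and correlated chances.

Huttegger (2019) has brought these two traditions together. He extends Johnson's sufficientness postulate to several types, and derives a simple rule by which observations of one type count towards predictions for another. He also shows that his postulate, when combined with de Finetti's partial exchangeability, permits no degree of analogy between none and all. His rule is therefore based on a weaker symmetry.

One effect of the weakening seems to have gone unexamined. Trials performed out of sight now matter, and enough of them can overturn any amount of direct evidence. Is this the price of having both sufficientness and analogy? If it is not, which methods avoid it?

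I shall show that the price need not be paid, and that refusing to pay it determines a new continuum of inductive methods. The difficulty is set out in §1. In §2 I give postulates that are necessary and sufficient for the new methods, and compare these with Huttegger's. In §3 I consider what happens when there are infinitely many observations, and when there is a continuum of types. The longer proofs are in the appendix.

## 1. Sufficientness and sealed trials

### 1.1 Outcomes and types

Each trial has a type in $\{1,\dots,t\}$ and an outcome in $\{1,\dots,s\}$. Throughout, $3\le s<\infty$. A *history* $h$ is a finite sequence of outcome–type pairs. I write $n_{ij}$ for the number of trials in $h$ with outcome $i$ and type $j$, and $N_j=\sum_i n_{ij}$.

An *inductive method* assigns to every history $h$ and type $j$ a point $p_j(h)$ of the simplex $\Delta$ of distributions over outcomes. Its component $p_{ij}(h)$ is the probability that the next outcome is $i$, given that the next type is $j$. The probability of a sequence of outcomes, given their types, is the product of these predictive probabilities. This builds in Huttegger's assumption that the types scheduled for later trials say nothing about the present outcome.

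His modified sufficientness postulate lets $p_{ij}$ depend on the history only through $n_{i1},\dots,n_{it}$ and $N_1,\dots,N_t$. His *weak partial exchangeability* asks that, after any history, the following exchanges leave probabilities unaltered:

(W1) exchanging the outcomes of two consecutive trials of the same type;

(W2) exchanging the outcomes of two trials of the same type that are separated by a single trial whose outcome differs from both.

Given regularity, dependence within each type, and unbounded sample size, he obtains

$$p_{ij}=\frac{n_{ij}+\sum_{m\ne j}\beta_{jm}n_{im}+\kappa_{ij}}{N_j+\sum_{m\ne j}\beta_{jm}N_m+\sum_k\kappa_{kj}},\qquad \kappa_{ij}>0,\quad\beta_{jm}\ge0. \tag{1}$$

### 1.2 Sealed trials

Call a trial *sealed* if we are told its type but not its outcome. Suppose that an agent who uses (1) hears of $r$ sealed trials of type $m\neq j$. During those trials type $m$ behaves like a Pólya urn, so she expects $rp_{im}$ of them to have outcome $i$. If $M_j$ is the present denominator of (1), her probability for outcome $i$ on a subsequent trial of type $j$ is

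$$\frac{M_j\,p_{ij}+r\beta_{jm}\,p_{im}}{M_j+r\beta_{jm}}. \tag{2}$$

Whenever $\beta_{jm}>0$, this tends to $p_{im}$ as $r$ grows.

Take Huttegger's example of male and female patients, with three outcomes, every $\kappa_{ij}=1$, and both analogy parameters equal to $1/10$. A symptom has appeared in all of a hundred men and in none of a hundred women. The agent gives it probability about $0.89$ for the next man. She then learns that ten thousand more women have been examined, and that the records are locked away. Her probability for the next man falls to about $0.18$.

This is not incoherent. It might be reasonable if examining some patients changed the condition of others. But in many applications of analogy we believe that trials do not interfere with one another in this way, and an inductive logic should be able to express that belief.

## 2. A continuum of network methods

### 2.1 The postulates

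The first three postulates are taken over from Huttegger's theorem.

**(P1) Regularity.** $p_{ij}(h)>0$ for all $i,j,h$.

**(P2) Modified sufficientness.** $p_{ij}(h)=f_{ij}(n_{i1},\dots,n_{it},N_1,\dots,N_t)$.

**(P3) Self-relevance.** For each $j$, the prediction for type $j$ after a single trial of type $j$ is not the same for all outcomes of that trial.

In place of weak partial exchangeability I require that a sealed trial leave the next prediction unchanged.

**(P4) Non-interference.** For all $h,i,j,m$,

$$\sum_l p_{lm}(h)\,p_{ij}\big(h,(l,m)\big)=p_{ij}(h).$$

Thus predictive probabilities are martingales, whichever type is sampled. For a single type this is the condition of Kallenberg (1988) and Berti, Pratelli and Rigo (2004), known as conditional identity in distribution. Fortini, Petrone and Sporysheva (2018) introduce a version for several sequences observed in parallel, and give examples and limit theorems for it. Within the partially exchangeable setting, Bacallado et al. (2017) study sufficientness for hierarchical priors. I know of no earlier determination of the methods that satisfy (P2) and (P4) together.

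### 2.2 The main result

A *network* consists of a finite set of nodes, numbers $\alpha_{ij}\ge0$ for each outcome $i$ and node $j$, and real numbers $c_{jm}$ with $c_{jj}=0$. There is a *link* from $j$ to $m$ if $c_{jm}\ne0$. Links may be positive or negative, and they need not be symmetric. Write $c^+=\max(c,0)$ and $c^-=\max(-c,0)$. For an assignment $x$ of distributions $x_m\in\Delta$ to the nodes, put

$$\begin{aligned}
b_{ij}(x)&=\alpha_{ij}+\sum_m c^+_{jm}\,x_{im}+\sum_m c^-_{jm}\,(1-x_{im}),\\
\lambda_j&=\sum_i b_{ij}(x)=\sum_i\alpha_{ij}+\sum_m c^+_{jm}+(s-1)\sum_m c^-_{jm}.
\end{aligned}\tag{3}$$

The network is *grounded* if, for every $i$ and $j$, some node $r$ reachable from $j$ along positive links has either $\alpha_{ir}>0$ or an outgoing negative link. The case $r=j$ is allowed, so it suffices that all $\alpha_{ij}$ be positive.

To define a *network method*, divide the types into classes and choose a representative of each. Give every type $m$ a weight $w_m>0$, with weight $1$ for representatives, and take a grounded network whose nodes are the representatives. For a node $j$, let $\tilde n_{ij}=\sum_m w_mn_{im}$ and $\tilde N_j=\sum_m w_mN_m$, both sums being over the class of $j$. Every type receives the prediction of its representative, and these predictions solve

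$$p_{ij}=\frac{\tilde n_{ij}+b_{ij}(p)}{\tilde N_j+\lambda_j}. \tag{4}$$

Types in the same class are said to be *pooled*. The principal case is the one without pooling, where the tildes can be dropped. Equation (4) is then Carnap's rule, except that the prior weights for each type depend on the current predictions for its neighbours.

**Theorem 1.** *Let $3\le s<\infty$ and $t<\infty$.*

*(a) For every grounded network and every history, the equations (4) have a unique solution. The resulting method satisfies (P1)–(P4).*

*(b) Every method that satisfies (P1)–(P4) is a network method.*

*(c) Two types are pooled if and only if they receive the same prediction after every history. Once representatives have been chosen, the method determines $w$, $\alpha$ and $c$.*

*Remark 1.* Negative analogies are admissible however long sampling continues. In (1) they are excluded as soon as the sample size is unbounded (Huttegger 2019, Corollary 1).

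*Remark 2.* For symmetric links the algebra of (4) is familiar. It occurs in the Kalman filter (Kalman 1960), in linear Bayes estimation (Hartigan 1969), and in learning on graphs (Zhu, Ghahramani and Lafferty 2003). De Finetti himself used a weighted network to define priors for almost exchangeable data (see Gerencsér and Ottolini 2020). The connection between maximum principles and diagonally dominant inverses, on which the proof draws, belongs to finite potential theory (Dellacherie, Martínez and San Martín 2014). What is new in Theorem 1 is that postulates about observable outcomes force this form and fix the exact range of its parameters. No Gaussian model, loss function, or symmetry of analogy is assumed.

When there is no pooling and no negative link, the method has an urn model. Urn $j$ holds $\alpha_{ij}$ balls of colour $i$, together with $c_{jm}$ tickets that name urn $m$. A trial of type $j$ begins with a draw from urn $j$, and all draws are with replacement. Whenever a ticket appears we draw from the urn it names, until we obtain a ball. The colour of that ball is the outcome, and one new ball of that colour is added to urn $j$ alone.

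### 2.3 Some consequences

Take two types, with $c_{12}=c_{21}=c>0$ and $\alpha_{ij}=\alpha_i>0$, and let $A=\sum_i\alpha_i$. Solving (4) gives

$$p_{i1}=\frac{n_{i1}+\alpha_i+\beta\,(n_{i2}+\alpha_i)}{N_1+A+\beta\,(N_2+A)},\qquad \beta=\frac{c}{N_2+A+c}.$$

This resembles (1), but the analogy parameter now shrinks. All the evidence about the second type, however extensive, weighs less than $c$ observations of the first.

Huttegger (2019, §3.2) considers letting the parameters shrink, and notes that the choice $1/N$, with $N$ the total sample size, destroys even (W1). Network methods escape that difficulty. The next result says how much symmetry they retain.

**Corollary 1.** *Every network method satisfies (W1). It has no links if either of the following holds:*

*(a) it satisfies (W2);*

*(b) a sealed trial never changes the joint distribution of the next two trials when these are of one and the same type.*

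The two continua therefore meet only in the methods without links. These are the instances of (1) with $\beta_{jm}=w_m/w_j$ and equal initial predictions inside each class, and $\beta_{jm}=0$ between classes. Part (b) shows that (P4) cannot be extended from single predictions to pairs without losing all analogy other than pooling.

Network methods also bear on Achinstein's (1963) problem about a kind of metal that has never been tested. If all the analogy parameters in (1) are equal, a hundred positive instances from one other metal count for exactly as much as ten from each of ten others. The corresponding network method values variety.

**Proposition 1.** *Suppose there is no pooling, $\alpha_{ij}=\alpha_i>0$, and $c_{jm}=c>0$ for all $j\ne m$. Put $A=\sum_i\alpha_i$ and $\ell=A+tc$. The prediction for an unobserved type is*

$$q_i=\frac{\alpha_i+c\sum_m n_{im}/(N_m+\ell)}{A+c\sum_m N_m/(N_m+\ell)}. \tag{5}$$

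*If all outcomes so far are $i$, then $q_i$ strictly increases when an observation is transferred from a type $m$ to a type $k$ with $N_k\le N_m-2$.*

*Proof.* Define $q_i$ by $\ell q_i=\alpha_i+c\sum_m p_{im}$. Then (4) becomes $p_{ij}=(n_{ij}+\ell q_i)/(N_j+\ell)$, which equals $q_i$ when $N_j=0$. Substituting this into the definition of $q_i$ yields (5). If all outcomes are $i$, then $q_i=(\alpha_i+cV)/(A+cV)$, where $V=\sum_m N_m/(N_m+\ell)$. This is strictly increasing in $V$, and the summand of $V$ is strictly concave. ∎

Formula (5) has the form of the credibility estimate of Bühlmann and Straub (1970).

## 3. Many observations and many types

### 3.1 Reichenbach's axiom

Reichenbach's axiom asks that predictions approach observed relative frequencies. Huttegger's rule need not do this within a type, and he defends the failure as the mark of a persistent kind of analogy. Our postulates make no mention of limits, but they settle the matter.

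**Corollary 2.** *For a network method and a node $j$ with $\tilde N_j>0$,*

$$\left|\,p_{ij}-\frac{\tilde n_{ij}}{\tilde N_j}\right|\le\frac{\lambda_j}{\tilde N_j+\lambda_j}. \tag{6}$$

*Hence (P1)–(P4) imply Reichenbach's axiom for each unpooled type, along every sequence of observations in which that type occurs infinitely often.*

This follows from (4), since $0\le b_{ij}\le\lambda_j$. Given (P1)–(P3), then, an analogy that falls short of pooling can persist against unlimited direct evidence only if sealed trials sometimes change predictions.

By Corollary 1, a network method with links is not partially exchangeable. It nevertheless agrees with one of de Finetti's models about which events are almost certain.

**Theorem 2.** *Take a network method without pooling, and fix a sequence of types in which each type occurs infinitely often. Let $\mathbb P$ be the resulting law of the outcomes. Let $\mathbb Q$ be their law when the chances for the $t$ types are drawn independently and uniformly from $\Delta$, and trials are independent given the chances. Then $\mathbb P$ and $\mathbb Q$ have the same null events.*

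*Under $\mathbb P$, the limiting relative frequencies $\eta_{ij}$ exist almost surely and have an almost everywhere positive joint density on $\Delta^t$. At each stage, $p_{ij}$ is the conditional expectation of $\eta_{ij}$.*

The agent can thus regard her predictions as estimates of long-run frequencies, and her analogies exclude no open set of values for those frequencies.

### 3.2 Similarity spaces

Types often vary continuously. Patients differ in age, and they may differ in both age and weight. Let the types be the points of a compact metric space $T$. Say that a method on $T$ satisfies the postulates if its restriction to each finite set of types does. Call it *continuous* if its predictions after at most one observation are jointly continuous in the types involved. As before, two types are pooled if their predictions always agree.

On an interval there are continuous methods without pooling. At the end of the appendix I give one in which the influence of a first observation decays as $e^{-|x-y|}$, the form of Shepard's (1987) law of generalization. One might expect that some other choice of decay would serve for the plane. None does.

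**Theorem 3.** *Let $3\le s<\infty$, and let a continuous method on a compact metric space $T$ satisfy (P1)–(P4).*

*(a) If no two types are pooled, then $T$ has covering dimension at most one.*

*(b) If $T$ is a square, then some two types on opposite sides of it are pooled.*

So if age and weight vary independently over intervals, the method must permanently identify some youngest type with some oldest one, or some lightest type with some heaviest one. Huttegger's rule is under no such restriction, since its analogy parameters may decay continuously with distance in any dimension. An agent who needs a two-dimensional continuum of distinct types must choose among the postulates.

The theorem is related to the fact that planar Brownian motion misses any given point. Kesten (1969) studies this phenomenon for processes with stationary independent increments. For symmetric diffusions, Hino (2013) and Chen and Murugan (2026) prove related bounds on martingale dimension. Theorem 3 assumes neither homogeneity nor symmetry, and it allows links of either sign and any length. The principle of least energy for symmetric networks is then unavailable, and the proof uses differentiation of measures instead.

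## 4. Concluding remarks

Exchangeability does two things in the Johnson–Carnap theory. It makes the order of outcomes irrelevant to their probability, and it makes sealed trials irrelevant to prediction. With one type, and given (P1)–(P3), either requirement leads to the same continuum. With several types they come apart. Huttegger's form of the first leads to (1), and the second leads to (4). Which is appropriate depends on whether one thinks that performing a trial changes anything.

Two restrictions remain. With only two outcomes, (P2) says no more than that predictions depend on the counts, and Theorem 1 fails. The proof of the parameter bounds also uses arbitrarily long histories. I have not determined which further methods become available when the number of trials is bounded in advance.

## Appendix: Proofs of the theorems and of Corollary 1

I write $p_{i\cdot}$ for the column vector $(p_{ij})_j$, and similarly for other arrays. The $m$th unit vector is $e_m$, and $\delta_l\in\Delta$ is the point mass at $l$, with components $\delta_{il}$.

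### Proof of Theorem 1(a)

Given a grounded network, put

$$\Lambda_{jj}=\lambda_j,\qquad \Lambda_{jm}=-c_{jm}\ \ (m\ne j),\qquad \kappa_{ij}=\alpha_{ij}+\sum_m c^-_{jm}.$$

Groundedness implies $\lambda_j>0$. With $D=\operatorname{diag}(\tilde N_j)$, the equations (4) read

$$(\Lambda+D)\,p_{i\cdot}=\kappa_{i\cdot}+\tilde n_{i\cdot}. \tag{7}$$

**Lemma 1.** *In a grounded network the following hold.*

*(i) For every non-negative diagonal $D$, the matrix $\Lambda+D$ is invertible, and its inverse has no zero on the diagonal.*

*(ii) Suppose $x$ assigns a point of $\Delta$ to each node, and $b_{ij}(x)=0$ whenever $x_{ij}=0$. Then all $x_{ij}$ are positive.*

*Proof.* (i) Let $v$ be a vector such that, at each node $j$, either $v_j=0$ or $((\Lambda+D)v)_j=0$. It suffices to show that $v=0$: this can then be applied to a null vector, and to a column of the inverse with zero diagonal entry.

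If $|v_j|=\max_m|v_m|>0$, then $\lambda_j|v_j|\le\sum_m|c_{jm}||v_m|$. But

$$\lambda_j-\sum_m|c_{jm}|=\sum_i\alpha_{ij}+(s-2)\sum_m c^-_{jm}.$$

So all $\alpha_{ij}$ vanish, $j$ has no outgoing negative link, and $|v_m|$ is maximal at every node to which $j$ is linked. The same then holds at every node reachable from $j$, which contradicts groundedness.

(ii) Suppose $x_{ij}=0$. Then $x_{ir}=\alpha_{ir}=0$ at every node $r$ reachable from $j$ along positive links. Moreover $x_{im}=1$ whenever such an $r$ has a negative link to $m$, and groundedness supplies at least one such $m$. Choose distinct outcomes $k,l\ne i$, so that $x_{km}=x_{lm}=0$. The same reasoning, started from $m$, gives a node $m'$ with $x_{km'}=x_{lm'}=1$. This is impossible. ∎

By (i), the system (7) has a unique solution. The right side of (4) maps the product of simplices continuously into itself, so by Brouwer's theorem that solution consists of probability vectors. It is strictly positive by (ii), which gives (P1). Postulate (P2) is evident from (7), and (P3) follows from the second assertion of (i).

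For (P4), take a type $k$ in the class of node $m$, and let $\bar p$ be the expected prediction after a trial of type $k$. Averaging (7) over its outcome gives

$$(\Lambda+D+w_ke_me_m^\top)\,\bar p_{i\cdot}=\kappa_{i\cdot}+\tilde n_{i\cdot}+w_kp_{im}e_m=(\Lambda+D+w_ke_me_m^\top)\,p_{i\cdot}.$$

Hence $\bar p=p$. ∎

### Proof of Theorem 1(b) and (c)

Assume (P1)–(P4), and let $\mathbf N=(N_1,\dots,N_t)$. The first step is Huttegger's Lemma 1, which adapts Johnson's argument as given by Zabell (1982). I include a short proof.

**Lemma 2.** *For fixed $j$ and $\mathbf N$, the function $f_{ij}$ is affine in $n_{i\cdot}$, and its linear part does not depend on $i$.*

*Proof.* For integer vectors $0\le u\le\mathbf N$, put $F_i(u)=f_{ij}(u,\mathbf N)-f_{ij}(0,\mathbf N)$. Let $u+v\le\mathbf N$. Give three distinct outcomes $i,k,l$ the counts $u,v,\mathbf N-u-v$, and then the counts $u+v,0,\mathbf N-u-v$. The predictions sum to one in both cases, so $F_i(u)+F_k(v)=F_i(u+v)$. Taking $u=0$ shows that $F_k=F_i$. This common function is additive, hence linear. ∎

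Call $(G,p)$ a *state* if $G$ is a real $t\times t$ matrix with non-negative diagonal and $p\in\Delta^t$. Its *update* by the observation $(l,m)$ is

$$G'=G-\frac{Ge_me_m^\top G}{1+G_{mm}},\qquad p'_j=p_j+\frac{G_{jm}}{1+G_{mm}}\,(\delta_l-p_m). \tag{8}$$

**Lemma 3.** *There are matrices $G(\mathbf N)$ such that $(G(\mathbf N),p(h))$ is always a state, and each observation changes it according to (8).*

*Proof.* Let $g^m_j(\mathbf N)$ be the coefficient of $n_{im}$ in $f_{ij}(\,\cdot\,,\mathbf N+e_m)$. By Lemma 2, $p_{i\cdot}(h,(l,m))$ is $\delta_{il}\,g^m(\mathbf N)$ plus a vector that does not depend on $l$. Postulate (P4) identifies that vector, and we obtain

$$p_{i\cdot}(h,(l,m))=p_{i\cdot}(h)+g^m(\mathbf N)\big(\delta_{il}-p_{im}(h)\big). \tag{9}$$

Each $g^m_j$ is the difference of two numbers in $(0,1)$, so $|g^m_j|<1$.

Now append a trial of type $k$ and a trial of type $m$, allowing $k=m$. By (P2), their order does not affect the final prediction. Apply (9) in both orders, and compare the effect of changing the outcome of the first-named trial from something other than $i$ to $i$. Omitting the argument $\mathbf N$, we find

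$$g^k(\mathbf N+e_m)=g^k-g^k_m\,g^m(\mathbf N+e_k).$$

Combining this with the same equation for $k$ and $m$ interchanged gives

$$(1-g^k_mg^m_k)\,g^k(\mathbf N+e_m)=g^k-g^k_m\,g^m, \tag{10}$$

where the factor on the left is positive.

For $k=m$, equation (10) says that a trial of type $m$ changes $\gamma=g^m_m$ into $\gamma/(1+\gamma)$. If $\gamma$ were negative, then $1/\gamma$ would increase by one at each such trial and eventually enter $[-1,0)$. This contradicts $|g^m_m|<1$. Hence $0\le g^m_m<1$.

Define $G=G(\mathbf N)$ by $Ge_m=g^m/(1-g^m_m)$. Then $G_{mm}\ge0$ and $g^m=Ge_m/(1+G_{mm})$, so (9) is the second half of (8). With $G'$ as in (8), substitution gives

$$g^k-g^k_m\,g^m=\frac{G'e_k}{1+G_{kk}},\qquad 1-g^k_mg^m_k=\frac{1+G'_{kk}}{1+G_{kk}}.$$

By (10), $g^k(\mathbf N+e_m)=G'e_k/(1+G'_{kk})$ for all $k$. Thus $G(\mathbf N+e_m)=G'$. ∎

The method is therefore determined by its initial state. It remains to find out which initial states can occur. Call a state *viable* if every finite sequence of updates leads from it to a state. By Lemma 3, the initial state is viable. The set of states is closed and (8) is continuous on it. Induction on the number of updates shows that a limit of viable states is viable.

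**Lemma 4.** *Let $(G,p)$ be viable, and let $J$ index linearly independent columns of $G$. Then $\det G_{JJ}>0$. If $U=G_{\cdot J}G_{JJ}^{-1}$, then for every $j$ and every choice of $\varphi_m\in\Delta$ $(m\in J)$,*

$$p_j+\sum_{m\in J}U_{jm}(\varphi_m-p_m)\in\Delta. \tag{11}$$

*In particular, $\sum_{m\in J}|U_{jm}|\le1$.*

*Proof.* By induction, $r$ updates of type $m$ whose outcomes have relative frequencies $\varphi$ lead to

$$G-\frac{r\,Ge_me_m^\top G}{1+rG_{mm}},\qquad p_j+\frac{r\,G_{jm}}{1+rG_{mm}}(\varphi-p_m).$$

If $G_{mm}=0$, choose a point mass $\varphi\ne p_m$ and let $r\to\infty$. Since predictions remain bounded, column $m$ must vanish. In a viable state, then, every non-zero column has a positive diagonal entry.

If $G_{mm}>0$, passing to the limit shows that, for every $\varphi\in\Delta$, the state

$$G-\frac{Ge_me_m^\top G}{G_{mm}},\qquad p_j+\frac{G_{jm}}{G_{mm}}(\varphi-p_m)$$

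is viable. Call this operation *fixing $m$ at $\varphi$*. It sets the prediction for $m$ equal to $\varphi$ and makes row $m$ zero, so later operations leave that prediction alone.

Fix the members of $J$ in turn at the $\varphi_m$. On the matrix this is Gaussian elimination. When the turn of $m$ comes, its column is the original column minus a combination of the original columns already used. It is non-zero by independence, so the pivot is positive. The product of the pivots is $\det G_{JJ}$, which is therefore positive.

The total change in $p_{i\cdot}$ lies in the span of the columns indexed by $J$, and its coordinate $m\in J$ is $\varphi_{im}-p_{im}$. So the final prediction for $j$ is the expression in (11). Lastly, the $i$th coordinate of that expression ranges over an interval of length $\sum_m|U_{jm}|$, which must lie in $[0,1]$. ∎

Now let $(G,\pi)$ be the initial state. By (P3), every $G_{jj}$ is positive. Choose $J$ to index a basis of the column space. By Lemma 4, the rows indexed by $J$ form a basis of the row space, and row $k$ has coordinates $(U_{km})_{m\in J}$ in this basis.

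*The classes.* Let $k\notin J$, and expand its non-zero column in the chosen basis. Take any $m\in J$ that has a non-zero coefficient. Then $J'=(J\setminus\{m\})\cup\{k\}$ also indexes a basis of the column space; let $U'$ be the corresponding matrix.

Express row $m$ in terms of the rows in $J'$, and then row $k$ in terms of the rows in $J$. Comparing coefficients of row $m$ gives $U'_{mk}U_{km}=1$. The last assertion of Lemma 4 now forces $U_{km}=\pm1$, and $U_{kr}=0$ for $r\ne m$.

If $U_{km}=-1$, then (11) with $\varphi_m=\delta_i$ gives $\pi_{ik}+\pi_{im}\ge1$ for every $i$. Summing yields $2\ge s$, which is false. So $U_{km}=1$, and rows $k$ and $m$ of $G$ are equal. Taking $\varphi_{im}=0$ in (11) gives $\pi_{ik}\ge\pi_{im}$ for every $i$, whence $\pi_k=\pi_m$.

Row $k$ of $U$ has just one non-zero entry, so there was only one possible choice of $m$. Column $k$ is therefore a multiple $w_k$ of column $m$. Since $G_{kk}=G_{mk}=w_kG_{mm}$, we have $w_k>0$. Place $k$ in the class of $m$, with weight $w_k$.

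*The network.* On the node set $J$, define

$$\Lambda=G_{JJ}^{-1},\qquad c_{jm}=-\Lambda_{jm}\ \ (m\ne j),\qquad \kappa_{ij}=\sum_{m\in J}\Lambda_{jm}\pi_{im}.$$

Apply Lemma 4 to $J\setminus\{j\}$. By Cramer's rule, $\Lambda_{jj}$ is a ratio of positive determinants, the empty determinant being $1$. Row $j$ of the identity $\Lambda G_{JJ}=I$ shows that the coefficients in (11) are now $c_{jm}/\Lambda_{jj}$. Thus (11) implies

$$\kappa_{ij}+\sum_{m\neq j}c_{jm}\varphi_{im}\ge0$$

for all choices of $\varphi_{im}\in[0,1]$. Minimizing shows that the numbers $\alpha_{ij}=\kappa_{ij}-\sum_m c^-_{jm}$ are non-negative. Summing the definition of $\kappa_{ij}$ over $i$ gives

$$\Lambda_{jj}-\sum_m c_{jm}=\sum_i\alpha_{ij}+s\sum_m c^-_{jm},$$

so $\Lambda_{jj}$ is the number $\lambda_j$ of (3).

Suppose that groundedness fails for $i$ and $j$. Let $R$ be the set of nodes reachable from $j$ along positive links. No link leaves $R$, and $\kappa_{ir}=0$ for $r\in R$. Hence $\Lambda$ is block triangular, and its invertible block $\Lambda_{RR}$ annihilates $(\pi_{ir})_{r\in R}$. This contradicts (P1).

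We have constructed a network method, which satisfies the postulates by part (a). By (7), its initial predictions are $\pi$. For a type $k$ in the class of $m$, its initial vector $g^k$, restricted to $J$, is

$$w_k(\Lambda+w_ke_me_m^\top)^{-1}e_m=\frac{w_k\,G_{JJ}\,e_m}{1+w_kG_{mm}}.$$

Since rows of $G$ agree within each class, its initial state is $(G,\pi)$. By Lemma 3 it coincides with the given method. This proves (b).

For (c), the bound (6), which uses only (4), shows that different nodes receive different predictions after suitable histories. So the classes are as stated. For any choice $J$ of representatives, the last display shows that $\Lambda=G_{JJ}^{-1}$ and $w_k=G_{mk}/G_{mm}$. Equation (7) at the empty history then determines $\kappa$, and hence $\alpha$. ∎

### Proof of Corollary 1

Let $\gamma=g^j_j(\mathbf N)$ and $i\ne k$. By (9), two trials of type $j$ have outcomes $i,k$ with probability $(1-\gamma)p_{ij}p_{kj}$. This is symmetric in $i$ and $k$, which proves (W1).

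Now let $j\ne m$ be nodes. For (a), put $u=g^j_m(\mathbf N)$ and $v=g^m_j(\mathbf N+e_j)$. Trials of types $j,m,j$ have the distinct outcomes $i,l,k$ with probability

$$p_{ij}\,(p_{lm}-up_{lj})\,\big[(1-\gamma)p_{kj}-v(p_{km}-up_{kj})\big].$$

The middle factor is positive. So (W2) gives $v(p_{ij}p_{km}-p_{kj}p_{im})=0$ for all $i\ne k$. Hence $v=0$ or $p_j=p_m$.

For (b), put instead $v=g^m_j(\mathbf N)$, and let $\gamma'=g^j_j(\mathbf N+e_m)$. Averaging over a sealed trial of type $m$ gives the condition

$$(1-\gamma')\,(p_{ij}p_{kj}-v^2p_{im}p_{km})=(1-\gamma)\,p_{ij}p_{kj}\qquad(i\ne k).$$

If $v\ne0$, the ratio $p_{im}p_{km}/(p_{ij}p_{kj})$ is the same for all pairs $i\ne k$. As $s\ge3$, this forces $p_j=p_m$. So again $v=0$ or $p_j=p_m$.

In either case, choose a history of representative types for which $v$ is the $(j,m)$ entry of $(\Lambda+rI)^{-1}$. Let all its trials of type $j$ have outcome $1$, and all those of type $m$ outcome $2$. For large $r$, (6) gives $p_j\ne p_m$. Therefore $0=v=c_{jm}r^{-2}+O(r^{-3})$, and $c_{jm}=0$. ∎

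### Proof of Theorem 2

Under $\mathbb P$, each $p_{ij}$ is a bounded martingale. It converges almost surely to a limit $\eta_{ij}$, of which it is the conditional expectation. By (6), $\eta_{ij}$ is also the limiting relative frequency.

I first show that all $\eta_{ij}$ are almost surely positive. By Lemma 1(ii), it is enough to show that $\eta_{ij}>0$ almost surely on the event $b_{ij}(\eta)>0$. On that event there is a rational $\varepsilon>0$ such that eventually $b_{ij}(p)\ge\varepsilon$. The probabilities of $i$ on trials of type $j$ then have an infinite sum. By the conditional Borel–Cantelli lemma, almost surely on the event, $n_{ij}\ge1$ eventually.

Fix $\varepsilon$, start from any history with $n_{ij}\ge1$, and stop as soon as $b_{ij}(p)<\varepsilon$. Put

$$a=n_{ij}+\varepsilon,\qquad M=N_j+\lambda_j,\qquad Z=\frac{M-1}{a-1}.$$

Trials of other types leave $Z$ unchanged. Before stopping we have $p_{ij}\ge a/M$, so the expectation of $Z$ after a trial of type $j$ is

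$$p_{ij}\frac Ma+(1-p_{ij})\frac M{a-1}\le1+\frac{M-a}{a-1}=Z.$$

The stopped process is a non-negative supermartingale, hence almost surely bounded. If it is never stopped, this implies $\eta_{ij}>0$. A countable union over $\varepsilon$ and starting histories proves the claim.

The predictions of $\mathbb Q$ are $q_{ij}=(n_{ij}+1)/(N_j+s)$. They have positive limits almost surely under both measures. By (6), $|p_{ij}-q_{ij}|\le(\lambda_j+s)/N_j$ whenever $N_j\geq1$. Since $(\sqrt p-\sqrt q)^2\le(p-q)^2/q$, the sum

$$\sum_{\text{trials}}\ \sum_i\big(\sqrt{p_{ij}}-\sqrt{q_{ij}}\big)^2,$$

where $j$ is the type of the trial, is finite almost surely under both measures. For measures with positive predictive probabilities, the Kabanov–Liptser–Shiryaev criterion says that $\mathbb P\ll\mathbb Q$ exactly when this sum is finite $\mathbb P$-almost surely (Shiryaev 1996, ch. VII, §6). Applying it in both directions gives equivalence. The assertion about the density follows because $\eta$ is uniform on $\Delta^t$ under $\mathbb Q$. ∎

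### Proof of Theorem 3

A compact metric space has dimension at most one if it has arbitrarily fine finite open covers in which no point lies in three sets. I use three classical facts (Hurewicz and Wallman 1941, chs. III, IV and VI).

- A compact metric space that is a finite union of closed sets of dimension at most one has dimension at most one.
- A compact metric space has dimension at most one if every continuous map from it to the plane can be uniformly approximated by continuous maps that omit any prescribed point.
- If a square has a finite open cover none of whose members meets two opposite sides, then some point lies in three members. This is Lebesgue's covering theorem.

**Lemma 5.** *Let $T$ be a compact metric space, and let $G:T\times T\to\mathbb R$ be continuous and positive on the diagonal. Suppose that, for each finite $F\subseteq T$, the matrix $G_{FF}$ has an inverse of the form $L+E$, where $E$ has non-negative entries and*

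$$Lf(x)=\sum_{x'\in F}a(x,x')\big(f(x)-f(x')\big)$$

*for some $a\ge0$ depending on $F$. Then $T$ has dimension at most one.*

*Proof.* By continuity and the first fact, we may assume that $G\ge\sigma>0$ on all of $T\times T$. Take increasing finite sets $F_n$ whose union $F_\infty$ is dense, with corresponding $L_n$, $E_n$ and $a_n$. For $y\in F_n$ and any $f$,

$$f(y)=\sum_{x\in F_n}G(y,x)\big(L_nf(x)+E_nf(x)\big). \tag{12}$$

Taking $f=1$ shows that the entries of $E_n$ sum to at most $1/\sigma$.

*Step 1: a dense algebra.* Let $\mathcal A$ be the linear space of those $f\in C(T)$ for which $\sum_{x\in F_n}|L_nf(x)|$ is bounded in $n$. It contains the constants. It also contains $G(\cdot,y)$ for each $y\in F_\infty$, since for large $n$ the matrix $L_n+E_n$ maps this function to the indicator of $y$. These functions separate points, for otherwise some two-point matrix $G_{FF}$ would have equal rows.

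Put $\Gamma_nf(x)=\sum_{x'}a_n(x,x')(f(x)-f(x'))^2\geq 0$. Then

$$L_n(f^2)=2fL_nf-\Gamma_nf.$$

Applying (12) to $f^2$ gives

$$\sigma\sum_x\Gamma_nf(x)\le2\|G\|_\infty\|f\|_\infty\sum_x|L_nf(x)|+2\|f\|_\infty^2. \tag{13}$$

So $\mathcal A$ is closed under squares, and is an algebra. By the Stone–Weierstrass theorem it is dense in $C(T)$.

*Step 2: an integral identity.* Let $H=(H_1,H_2)$ with $H_1,H_2\in\mathcal A$, and let $K$ be the convex hull of $H(T)$. For smooth $\psi:\mathbb R^2\to\mathbb R$, Taylor's formula gives

$$L_n(\psi\circ H)(x)=\nabla\psi(H(x))\cdot L_nH(x)-\sum_{x'}a_n(x,x')\int_0^1(1-u)\,\xi^\top\nabla^2\psi\big(H(x)+u\xi\big)\,\xi\,du,$$

where $\xi=H(x')-H(x)$. Substituting into (12), we obtain for $y\in F_n$ an identity of the form

$$\psi(H(y))=\sum_{|\tau|\le2}\int_{T\times K}G(y,x)\,\partial^\tau\psi(w)\,\mu^\tau(dx,dw). \tag{14}$$

Here $\tau$ ranges over multi-indices, and the signed measures $\mu^\tau$ depend on $n$ but not on $y$ or $\psi$. Their total variations are bounded in $n$. For order zero this is the bound on $E_n$, for order one it is the definition of $\mathcal A$, and for order two it is (13).

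Pass to weak limits along a subsequence. For the limiting measures, (14) holds at every $y\in F_\infty$, and hence by continuity at every $y\in T$.

*Step 3: $H(T)$ has area zero.* Let $\nu$ be the projection of $\sum_\tau|\mu^\tau|$ to the plane, and let $\mu^\tau_y$ be the projection of $G(y,x)\mu^\tau(dx,dw)$. By Lebesgue's differentiation theorem, almost every $z\in\mathbb R^2$ has both of the following properties, where $B_r$ is the disc of radius $r$ about $z$.

- There is a finite $C_z$ such that $\nu(B_r)\le C_zr^2$ for all small $r$.
- For each $y'\in F_\infty$ and each $\tau$ there is a number $\rho$ such that $|\mu^\tau_{y'}-\rho\,\mathrm{Leb}|(B_r)=o(r^2)$.

Suppose that such a $z$ equals $H(y)$. Take a smooth $\psi$ with compact support in the open unit disc and $\psi(0)=1$. Apply (14) to $\psi_r(w)=\psi((w-z)/r)$. The left side is $1$. The terms of order zero and one are $O(r)$.

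In the terms of order two, replace $y$ by some $y'\in F_\infty$. This changes their sum by at most

$$C\,C_z\max_x|G(y,x)-G(y',x)|,$$

where $C$ depends only on $\psi$. The new terms tend to zero as $r\to0$, by the second property and because $\int\partial^\tau\psi_r\,dw=0$. Hence the displayed bound is at least $1$ for every $y'\in F_\infty$. Letting $y'\to y$ gives a contradiction.

So $H(T)$ has area zero, and arbitrarily small translations of $H$ omit any prescribed point. By Step 1, such maps $H$ are dense among the continuous maps from $T$ to the plane. The second fact completes the proof. ∎

Now take a method as in Theorem 3. Let $g(x,y)$ be the probability of outcome $1$ at type $x$ after the single observation $(1,y)$, minus its probability after the single observation $(2,y)$. Put $G(x,y)=g(x,y)/(1-g(y,y))$. This kernel is continuous and positive on the diagonal. On each finite set of types it is the initial matrix of Lemma 3.

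By Lemma 4 and the construction of the classes, two types are pooled within a finite set exactly when their $2\times2$ principal minor vanishes. That condition does not depend on the finite set. Hence $x$ and $x'$ are pooled exactly when $G(x,\cdot)=G(x',\cdot)$, and in that case their columns are positive multiples of one another.

Let $\bar T$ be the image of $T$ in $C(T)$ under $x\mapsto G(x,\cdot)$. This is a compact metric space whose points are the classes. The kernel $G(x,y)/G(y,y)$ depends only on the classes of $x$ and $y$. It is continuous on $\bar T\times\bar T$, since a continuous surjection between compact metric spaces is a quotient map.

On a finite set of classes, the inverse of this kernel is $\operatorname{diag}(G(x,x))\,\Lambda$, where $\Lambda$ is the matrix of a network. It has the form required in Lemma 5: take $a(x,x')=G(x,x)\,c^+_{xx'}$, and note that by (3) the remainder has non-negative entries. So $\bar T$ has dimension at most one. If there is no pooling, $\bar T$ is homeomorphic to $T$, which proves (a).

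For (b), suppose that no class meets two opposite sides of the square. Then opposite sides have disjoint compact images in $\bar T$. Take a sufficiently fine finite open cover of $\bar T$ in which no point lies in three sets. Its preimage in $T$ contradicts Lebesgue's covering theorem. ∎

Finally, dimension one is attained. On an interval, take $G(x,y)=e^{-|x-y|}$ and uniform initial predictions, and update by (8). For points $x_1<\dots<x_t$, put $\rho_k=e^{-(x_{k+1}-x_k)}$ for $1\le k<t$, and $\rho_0=\rho_t=0$. The inverse of $(G(x_j,x_k))$ is tridiagonal. Its off-diagonal entries are $-\rho_k/(1-\rho_k^2)$, and its $k$th row sums to

$$\frac{1-\rho_{k-1}\rho_k}{(1+\rho_{k-1})(1+\rho_k)}>0.$$

It is therefore the matrix of a grounded network, in which each $\alpha_{ik}$ is this row sum divided by $s$. By Theorem 1(a) and Lemma 3, the resulting continuous method satisfies (P1)–(P4) and pools no types.
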